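# Attitude Synchronization on SO(3) Using Vector Measurements: How the Guaranteed Radius Depends on the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the initial attitudes of $N$ rigid bodies must be for the kinematic vector-measurement law of Boughellaba, Berkane and Tayebi to synchronize them on every connected undirected network. For every admissible weight matrix $A$, a radius $c(A)/\log N$ suffices, even under switching. If $A$ has three distinct eigenvalues, this order is sharp for weighted switching networks. For fixed unweighted graphs, a radius independent of $N$ exists if and only if $A$ is a multiple of the identity. For every other $A$, an arbitrarily small disagreement can grow to almost $180^\circ$ on a sufficiently deep binary tree. On suitable fixed graphs with cycles, open sets of arbitrarily well aligned initial conditions never synchronize.

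## I. Introduction

A basic guarantee in synchronization is that agents which start close together will synchronize, with a notion of closeness that does not depend on the network. Identical Kuramoto oscillators synchronize from any open half-circle [1]. On $SO(3)$, laws that move each agent along geodesics toward its neighbors synchronize from balls of radius less than $\pi/2$ [2], [3]. Such guarantees matter most on graphs with cycles, where almost global synchronization can fail for topological reasons [4].

In practice, an agent often measures a few inertial directions, such as gravity and the magnetic field, instead of its attitude. Synchronization from partial information of this kind was studied in [5]. Boughellaba, Berkane and Tayebi [6] proved almost global asymptotic stability on trees for laws that use the measured vectors directly, assuming that a weight matrix $A$ has three distinct eigenvalues. A velocity-free extension, under the same graph and eigenvalue assumptions, appears in [7]. These analyses use an energy summed over the edges, whose sublevel sets certify radii of order $N^{-1/2}$ at best. They leave open whether the half-circle guarantee survives the passage to vector measurements.

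The difficulty is that the law corrects errors about three axes at different rates. Anisotropic gradient flows on $SO(3)$ can leave a geodesic ball [8], and the invariant regions of systems with unequal diffusion rates are typically boxes [9]. Neither fact decides the question. Indeed, the linearized law preserves boxes on every network, so any loss of uniformity must be nonlinear.

For the leaderless kinematic law of [6], this paper makes three contributions.

1. For every admissible $A$, we prove synchronization from a radius $c(A)/\log N$ on all connected undirected networks, including weighted switching ones.
2. When $A$ has three distinct eigenvalues, we prove a matching upper bound for weighted switching networks.
3. For fixed unweighted graphs, we prove that a uniform radius exists exactly when $A$ is a multiple of the identity. Otherwise, stability is not uniform even over binary trees.

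Sections II and III give the notation and the problems. Sections IV and V treat switching and fixed networks, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Notations

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. A vector $x$ has components $x^m$, Euclidean norm $|x|$ and maximum norm $\|x\|$. We set $[x]^\times y=x\times y$, write $\operatorname{vex}$ for the inverse of $[\cdot]^\times$, and let $\psi(Y)=\operatorname{vex}((Y-Y^\top)/2)$.

The rotation by $\theta$ about a unit vector $v$ is $\mathcal R(\theta,v)$. For $|\theta|<\pi$, its *Gibbs vector* is $\tan(\theta/2)v$. The bi-invariant distance $\operatorname{dist}(R,Q)\in[0,\pi]$ is the rotation angle of $RQ^\top$. The *spread* of $(R_1,\dots,R_N)$ is $\min_Q\max_i\operatorname{dist}(R_i,Q)$.

Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on the matrix $A$ defined below.

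### B. Graph Theory

A network on $N\ge2$ agents is given by weights $w_{ij}=w_{ji}\ge0$. A *fixed network* is a connected simple graph with constant weights in $\{0,1\}$. A *switching network* has piecewise constant weights, switches finitely often, and is connected after the last switch. Every fixed network is a switching network.

## III. Problem Statement

Agent $i$ has attitude $R_i\in SO(3)$ and measures $b_\ell^i=R_i^\top a_\ell$. The finitely many unit vectors $a_\ell$ are not all collinear. With edge weights included, the kinematic law of [6] is

$$\dot R_i=R_i[\omega_i]^\times,\qquad \omega_i=\frac{k_R}{2}\sum_jw_{ij}\sum_\ell\rho_\ell\,(b_\ell^j\times b_\ell^i),$$

where $k_R,\rho_\ell>0$. Rescale time so that $k_R=1$, and put $A=\sum_\ell\rho_\ell a_\ell a_\ell^\top$. Since $x\times y=2\psi(yx^\top)$, the closed loop is

$$\dot R_i=\sum_jw_{ij}\,[\psi(AR_jR_i^\top)]^\times R_i. \tag{1}$$

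Choose the inertial frame so that $A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, and define

$$B=\tfrac12(\operatorname{tr}(A)I-A)=\operatorname{diag}(\beta_1,\beta_2,\beta_3)\succ0.$$

Let $\underline\beta$ and $\bar\beta$ be the smallest and largest $\beta_m$. System (1) has two kinds of symmetry:

- **(S1)** $R_i\mapsto R_iQ$, for any $Q\in SO(3)$;
- **(S2)** $R_i\mapsto S_mR_iS_m$, where $S_m=\mathcal R(\pi,e_m)$. On Gibbs vectors this is $x_i\mapsto S_mx_i$.

A solution *synchronizes* if $\operatorname{dist}(R_i,R_j)\to0$ for all $i,j$. Let $r_N^{\rm s}$ be the supremum of those $\epsilon$ such that every initial condition of spread at most $\epsilon$ synchronizes on every switching network with at most $N$ agents. Define $r_N^{\rm f}\ge r_N^{\rm s}$ in the same way for fixed networks.

**Problem 1 (Switching networks).** Find the order of $r_N^{\rm s}$ under the distinct-eigenvalue assumption of [6].

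**Problem 2 (Fixed networks).** Determine all $A$ for which $\inf_Nr_N^{\rm f}>0$.

### A. Local Coordinates

If $R_i,R_j$ have Gibbs vectors $x,y$, then $R_jR_i^\top$ has Gibbs vector $z=(y-x+x\times y)/(1+x^\top y)$, and

$$\psi(AR_jR_i^\top)=\frac{2(Bz-z\times Bz)}{1+|z|^2}.$$

Also, $\dot R_i=[\Omega]^\times R_i$ gives $\dot x=\frac12(\Omega+\Omega\times x+(x^\top\Omega)x)$. Near $I$, system (1) therefore reads $\dot x_i=\sum_jw_{ij}F(x_i,x_j)$, where

$$F(x,y)=B(y-x)+B(x\times y)-y\times B(y-x)+O(|x|^3+|y|^3). \tag{2}$$

Since $F$ is smooth and $F(x,x)=0$, we also have

$$\begin{aligned}F(x,y)&=B(y-x)+O\big((|x|+|y|)\,|y-x|\big),\\ F(x,y)+F(y,x)&=O(|y-x|^2).\end{aligned} \tag{3}$$

### B. Twisted Configurations

For constant weights, the energy

$$V=\sum_{i<j}w_{ij}\operatorname{tr}\big(A(I-R_jR_i^\top)\big)$$

satisfies $\dot V=-2\sum_i|\omega_i|^2$. Hence every limit point of a solution is an equilibrium.

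Call a configuration *twisted* if $V<4\underline\beta$ and, along some cycle of unit-weight edges, the minimal geodesics between successive attitudes form a noncontractible loop. The following argument is that of [4].

**Lemma 1.** *For constant weights, the twisted configurations form an open, forward invariant set, and no solution in this set synchronizes.*

*Proof.* We have $\operatorname{tr}(A(I-\mathcal R(\theta,v)))=2(1-\cos\theta)v^\top Bv$. Thus no unit-weight edge has angle $\pi$ while $V<4\underline\beta$. The loop then depends continuously on the configuration and keeps its homotopy class. Near synchrony it would be contractible. ∎

## IV. The Radius for Switching Networks

### A. A logarithmic guarantee

**Theorem 1.** *Consider (1) on a switching network with $N$ agents, and suppose that $\operatorname{dist}(R_i(0),Q)\le\epsilon$ for all $i$. There is $c>0$, depending only on $A$, such that the following hold.*

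*i) If $\epsilon\le c/\log N$, then $\operatorname{dist}(R_i(t),Q)\le2\epsilon$ for all $i$ and $t\ge0$, and the solution synchronizes.*

*ii) If $A$ is a multiple of $I$ and $\epsilon<\pi/2$, then the solution synchronizes.*

*Proof.* See Appendix I. ∎

Item ii) is the known convexity argument [2], [3], included for comparison. In item i), the constant does not depend on the degrees, weights, spectral gap or switching times.

### B. Sharpness

**Theorem 2.** *Let $A$ have three distinct eigenvalues. For every sufficiently small $\epsilon>0$, there is a weighted switching network, connected at all times and with at most $e^{C/\epsilon}$ agents, on which a nonempty open set of initial conditions of spread less than $\epsilon$ fails to synchronize. Consequently,*

$$\frac{c}{\log N}\le r_N^{\rm s}\le\frac{C}{\log N}\qquad(N\ge2).$$

*Proof.* See Appendix II. ∎

Disagreements of size $\epsilon$ about two axes produce a rotation of order $\epsilon^2$ about the third. Because the three rates differ, a network can keep this rotation while replenishing the disagreements that produced it. The spread then doubles in $O(1/\epsilon)$ rounds, and each round costs a constant factor in the number of agents.

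## V. The Radius for Fixed Networks

### A. Loss of uniformity without switching

On a fixed network, (1) is an autonomous gradient flow and interactions cannot be scheduled. Nevertheless, any anisotropy destroys the uniform radius.

**Theorem 3.** *Suppose that $A$ is not a multiple of $I$, and let $\epsilon>0$.*

*i) There are a complete binary tree and an initial condition of spread less than $\epsilon$ such that, at some time, the root is at distance at least $\pi-\epsilon$ from every leaf.*

*ii) There is a fixed network on which a nonempty open set of initial conditions of spread less than $\epsilon$ fails to synchronize.*

*Proof.* See Appendix IV. ∎

Together with Theorem 1, this solves Problem 2.

**Corollary 1.** *If $A$ is a multiple of $I$, then $r_N^{\rm f}\ge\pi/2$ for all $N$. Otherwise $r_N^{\rm f}\to0$, although $r_N^{\rm f}\ge c/\log N$.*

**Remark 1.** Item i) is consistent with [6]. Synchrony is stable on each tree, but the stability is not uniform over trees of maximum degree three.

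**Remark 2.** With two measured vectors, $A$ is singular, so no choice of gains gives a uniform radius. Preprocessing does. Each agent can form the classical TRIAD frame, consisting of $b_1^i$, the normalized $b_1^i\times b_2^i$, and their cross product. Using these three vectors with unit gains gives $A=I$.

### B. Waves on a tree

In a binary tree, an interior vertex has two children and one parent, so slowly varying attitude profiles travel toward the root. With $\xi$ the rescaled depth, the limiting equation is

$$\operatorname{vex}(R_tR^\top)=Bu,\qquad u:=\operatorname{vex}(R_\xi R^\top). \tag{4}$$

A *wave* is a smooth solution $R(\xi,t)$ of (4), with $\xi\in\mathbb R$, that equals $I$ for large $|\xi|$, locally uniformly in $t$. The next result says that a wave of arbitrarily small initial amplitude can turn the root through any angle and back.

**Proposition 1.** *Suppose that $\beta_3\notin\{\beta_1,\beta_2\}$. For all $\epsilon,\Theta>0$, there are a wave on $t\ge0$ and a continuous function $\vartheta\ge-\epsilon$ such that:*

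*i) $R(\cdot,0)$ is everywhere within $\epsilon$ of $I$, and equals $I$ outside a compact subset of $(0,\infty)$;*

*ii) $\operatorname{dist}(R(0,t),\mathcal R(\vartheta(t),e_3))\le\epsilon$ for all $t\ge0$;*

*iii) $|\max\vartheta-\Theta|\le\epsilon$, and $|\vartheta(t)|\le\epsilon$ for $t=0$ and for all large $t$.*

*Proof.* See Appendix III. ∎

For $\beta_1=\beta_2$, the mechanism is the coning effect of inertial navigation [10]. For distinct $\beta_m$, the field $u$ solves the three-wave interaction equations [11], and we use collisions of pulses at widely separated scales. Amplification by resonant interactions in other $3\times3$ hyperbolic systems is known from [12].

## VI. Conclusions

For the kinematic vector-measurement law, a network-independent synchronization radius exists only with isotropic weights. The loss is at most logarithmic in $N$. It is exactly logarithmic for weighted switching networks when $A$ has distinct eigenvalues. We have not determined the rate at which $r_N^{\rm f}$ tends to zero, or the order of $r_N^{\rm s}$ when $A$ has exactly two distinct eigenvalues. The torque-level laws of [6] are not treated here.

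## Appendix I. Proof of Theorem 1

By (S1), take $Q=I$. We use a sum of exponentials as a smooth maximum, a standard device in load balancing [13]. A quadratic correction makes this sum decrease across every edge.

Fix an axis $m$ and a sign, and set $\varphi(x)=\pm x^m+K|x|^2$. For $|x|,|y|\le r$, write

$$d=y-x,\quad s=\varphi(y)-\varphi(x),\quad p=\nabla\varphi(x)^\top F(x,y),\quad p'=\nabla\varphi(y)^\top F(y,x).$$

By (3),

$$\begin{aligned}p+p'&=\nabla\varphi(y)^\top\big(F(x,y)+F(y,x)\big)-2Kd^\top F(x,y)\\&\le\big(C(1+2Kr)-2K(\underline\beta-Cr)\big)|d|^2.\end{aligned}$$

Fix $K$ large. For all sufficiently small $r$, we then have

$$p+p'\le-|d|^2,\qquad |p-p'-2\beta_ms|\le2C_1r|d|. \tag{5}$$

The second estimate holds because each of $p$, $-p'$ and $\beta_ms$ equals $\pm\beta_md^m+O(r|d|)$.

For $\nu>0$,

$$e^{\nu\varphi(x)}p+e^{\nu\varphi(y)}p'=\frac{e^{\nu\varphi(x)}+e^{\nu\varphi(y)}}2\Big(p+p'-\tanh(\nu s/2)(p-p')\Big).$$

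Moreover, (5) gives

$$-\tanh(\nu s/2)(p-p')\le\nu|s|\big(C_1r|d|-\beta_m|s|\big)_+\le\frac{\nu C_1^2r^2}{4\underline\beta}|d|^2.$$

Take $\nu=4\underline\beta/(C_1r)^2$. Then every edge makes a nonpositive contribution to the derivative of $\sum_ie^{\nu\varphi(x_i)}$, as long as all $|x_i|\le r$.

Let $\delta=\tan(\epsilon/2)$ and $r=3\delta$. Using both signs and all three axes, we obtain, up to the first exit from the ball of radius $r$,

$$|x_i^m(t)|\le\delta+K\delta^2+\nu^{-1}\log N\le\delta+C\delta^2\log N.$$

For $\epsilon\le c/\log N$ with $c$ small, this is at most $1.1\,\delta$. Hence $|x_i|\le2\delta$, no exit occurs, and $\operatorname{dist}(R_i,I)\le2\arctan(2\delta)\le2\epsilon$. By (5),

$$\frac{d}{dt}\sum_i\varphi(x_i)\le-\sum_{i<j}w_{ij}|x_i-x_j|^2.$$

LaSalle's principle, applied after the last switch, proves item i).

If $A=\lambda I$, then $\psi(A\mathcal R(\theta,v))=\lambda\sin(\theta)v$. Each velocity is thus a nonnegative combination of geodesic directions toward neighbors. Balls of radius less than $\pi/2$ are strictly convex, hence invariant. At an equilibrium in such a ball, an agent farthest from the center must coincide with all its neighbors. Connectivity then forces synchrony, which proves item ii). ∎

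## Appendix II. Proof of Theorem 2

An *elementary gate* isolates two or three agents, runs (1) on a graph among them for a fixed time, and outputs the attitude of one of them. A *gate* is a finite composition of elementary gates, in which inputs may be repeated or ignored. If an intermediate attitude is needed twice, we produce it twice with separate agents. A composition of depth $D$ is thus realized, with finitely many switches, by at most $3^D$ agents.

Gates commute with (S1) and (S2), and they are smooth near $0$ in Gibbs coordinates. The linear part of a gate acts on each component separately, as a convex combination. By (S2), component $m$ of its quadratic part contains only products of a $k$-component and an $l$-component, where $\{k,l,m\}=\{1,2,3\}$.

**Step 1: Selecting components.** The linear part of a two-input gate is $x+M(y-x)$, with $M$ diagonal. We claim that the realizable $M$ are dense among the diagonal matrices with entries in $[0,1]$.

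Coupling two agents for time $\tau$ gives $M_\tau=\frac12(I-e^{-2\tau B})$, whose diagonal entries are distinct. If $M'$ and $M''$ are realizable, so is $(I-M_\tau)M'+M_\tau M''$. Starting from $0$ and $I$, this recursion produces the Bernstein polynomials

$$\sum_{j=0}^n f(j/n)\binom njM_\tau^j(I-M_\tau)^{n-j}$$

for every $\{0,1\}$-valued function $f$. If $f$ is constant near each diagonal entry of $M_\tau$, they converge to $f(M_\tau)$. So the closure contains all eight diagonal $0$–$1$ matrices. Letting $\tau\to\infty$ shows that the closure is midpoint convex, which proves the claim.

**Step 2: A second-order displacement.** Choose any axis and call it $e_3$. Label the other two so that $\lambda_1>0$, reversing one axis if needed to keep the frame right-handed.

Define a gate $H$ with five inputs $x_0,x_{\pm1},x_{\pm2}$ as follows. Couple $x_{\pm1}$ with $x_{\pm2}$ for time $\tau$, and let $z_\pm$ be the resulting attitude of the first agent. Then couple $x_0$ with both $z_+$ and $z_-$ for time $\tau'$, and output the agent that started at $x_0$.

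For $x_0=0$ and $x_{\pm m}=\pm s_me_m$, the output is fixed by $S_3$. Its linear part therefore vanishes, and its quadratic part has the form $\kappa s_1s_2e_3$. By (2), up to cubic terms,

$$F^3(s_1e_1,s_2e_2)=(\beta_3-\beta_1)s_1s_2,\qquad F^3(0,z)=\beta_3z^3+(\beta_1-\beta_2)z^1z^2.$$

To leading order in $\tau$, the components of $z_+$ are $s_1$, $\tau\beta_2s_2$ and $\tau(\beta_3-\beta_1)s_1s_2$. Since

$$\beta_3(\beta_3-\beta_1)+\beta_2(\beta_1-\beta_2)=(\beta_3-\beta_2)\lambda_1,$$

we get

$$\kappa=2\tau'\big(\tau(\beta_3-\beta_2)\lambda_1+O(\tau^2)\big)+O(\tau'^2).$$

Fix $\tau$ small and then $\tau'$ smaller, so that $\kappa\ne0$.

**Step 3: Accumulating the displacement.** By Step 1, choose a two-input gate $G$ with $M=\operatorname{diag}(p_1,p_2,p_3)$, where $p_1,p_2\ge3/4$ and $p_3\le1/4$.

Consider arrays $X$ with a center $x_0$ and four arms $(x_{a,k})_{k\ge1}$, $a\in\{\pm1,\pm2\}$, in the supremum norm. Put $x_{a,0}=x_0$, and let $\mathcal T$ be the simultaneous update

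$$x_0\leftarrow H\big(x_0,(x_{a,1})_a\big),\qquad x_{a,k}\leftarrow G(x_{a,k-1},x_{a,k+1}).$$

The center of $\mathcal T^DX$ is the output of a gate of depth $O(D)$. Write $\mathcal TX=\mathcal LX+\mathcal Q(X)+O(\|X\|^3)$, with $\mathcal L$ linear and $\mathcal Q$ quadratic. Then $\|\mathcal L\|\le1$.

Let $D=\lfloor\eta/\epsilon\rfloor$, with $0<\epsilon\ll\eta\ll1$. The constants in this step do not depend on $\eta$. Arrays of norm at most $2\epsilon$ keep norm at most $3\epsilon$ for $D$ updates. On such arrays, $\mathcal T^D$ has Lipschitz constant at most $(1+C\epsilon)^D\le2$.

Define $X_*$ by

$$x_0=0,\qquad x_{\pm m,k}=\pm\epsilon(1-q_m^k)e_m,\qquad q_m=\frac{1-p_m}{p_m}\quad(m=1,2).$$

Then $\mathcal LX_*=X_*$. Each arm lies on one axis, so $\mathcal Q(X_*)$ vanishes on the arms. At the center it equals $\kappa'\epsilon^2e_3$, where $\kappa'=\kappa(1-q_1)(1-q_2)\ne0$.

The difference $Y_t=\mathcal T^tX_*-X_*$ satisfies

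$$Y_{t+1}=\mathcal LY_t+\mathcal Q(X_*)+O(\epsilon\|Y_t\|+\epsilon^3).$$

Hence $\|Y_t\|\le Ct\epsilon^2$, and

$$Y_D=\sum_{t<D}\mathcal L^t\mathcal Q(X_*)+O(D^2\epsilon^3).$$

On third components, $\mathcal L$ is the transition operator of a random walk that steps outward along an arm with probability $p_3\le1/4$. Start this walk at the center, and let $v_D$ be its expected number of visits there at times $t<D$. Its expected distance from the center at time $D$ is nonnegative and at most $v_D-\frac12(D-v_D)$. Thus $v_D\ge D/3$.

The center of $\mathcal T^DX_*$ is therefore

$$\kappa'v_D\epsilon^2e_3+O(\eta^2\epsilon),\qquad D/3\le v_D\le D. \tag{6}$$

Changing the signs of the two $e_1$-arms changes the sign of the main term.

**Step 4: Enlarging a cube.** Call a set $\mathcal X\subset SO(3)$ *$\epsilon$-full at $Q$* if the Gibbs vectors of $\mathcal XQ^\top$ come within $\eta^2\epsilon$, in maximum norm, of every point of $[-\epsilon,\epsilon]^3$. Suppose that this holds, with $Q=I$ by (S1).

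Right-multiply all attitudes in $X_*$ by the rotation with Gibbs vector $\pm\epsilon e_3$. The entries then lie within $O(\epsilon^2)$ of the cube. By (S1), the output (6) shifts by $\pm\epsilon e_3+O(\epsilon^2)$. Replacing the entries by nearby elements of $\mathcal X$ changes the output by $O(\eta^2\epsilon+\epsilon^2)$. With the appropriate sign in (6), the output $y$ satisfies

$$\pm y^3\ge\epsilon\,(1+c\eta-C\eta^2-C\epsilon),\qquad\|y\|\le2\epsilon.$$

Do this for all three axes, and fix $\eta$ small. There is then $\gamma>0$ such that, for all small $\epsilon$, we obtain six outputs whose coordinate ranges all contain $[-(1+2\gamma)\epsilon,(1+2\gamma)\epsilon]$.

Any point of this larger cube is, coordinate by coordinate, a convex combination of the six outputs. It can thus be formed by five operations $x+M(y-x)$ with $M$ diagonal and $0\preceq M\preceq I$. By Step 1, a fixed finite family of gates performs these operations with total error at most $\eta^2\epsilon/4+O(\epsilon^2)$.

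Consequently, for $\epsilon\le\epsilon_0$, gates of depth $O(1/\epsilon)$ turn $\mathcal X$ into a set that is $(1+2\gamma)\epsilon$-full at $Q$. This set is also $\epsilon$-full at every $Q'$ for which $Q'Q^\top$ has a Gibbs vector of norm at most $\gamma\epsilon$, because the change of coordinates is a translation up to $O(\epsilon^2)$.

**Step 5: Forming a twisted ring.** Fix $n$ so large that the unit-weight ring with attitudes $\mathcal R(2\pi k/n,e_3)$, $1\le k\le n$, has energy less than $\underline\beta$. Decrease $\epsilon_0$ so that perturbing these attitudes by at most $4\epsilon_0$ leaves the ring noncontractible, with energy less than $2\underline\beta$.

Start with the whole cube $[-\epsilon,\epsilon]^3$, and apply Step 4 until the scale is comparable to $\epsilon_0$. The depths form a geometric series with sum $O(1/\epsilon)$. A bounded number of further applications moves the center to any point of $SO(3)$. Hence at most $n3^{C/\epsilon}$ agents, with initial spread less than $4\epsilon$, produce $n$ attitudes within $4\epsilon_0$ of those of the ring.

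At the last switch, connect these $n$ agents in a unit-weight ring, and attach all other agents with weights so small that $V<4\underline\beta$. The configuration is twisted. By Lemma 1, this persists if we add small positive weights to all pairs before the last switch, and if we perturb the initial condition. Rescaling $\epsilon$ proves the first assertion. The bounds on $r_N^{\rm s}$ follow from it and Theorem 1. ∎

## Appendix III. Proof of Proposition 1

### A. The case $\beta_1=\beta_2$

Take a small circle through $0$ in the Gibbs plane $x^3=0$. Along it,

$$e_3^\top u\,d\xi=\frac{2(x^1dx^2-x^2dx^1)}{1+|x|^2}$$

has constant sign and a small nonzero integral $\gamma$. Let $R_0(\xi)$ traverse this loop $J$ times, smoothly, within a short interval around $\xi=1$, and let $R_0=I$ elsewhere. Write $u_0=\operatorname{vex}(R_0'R_0^\top)$, and set

$$\alpha(\xi)=\int_{-\infty}^\xi e_3^\top u_0,\qquad W=\mathcal R(-\alpha,e_3)R_0.$$

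Then $\operatorname{vex}(W'W^\top)\perp e_3$, so direct differentiation shows that

$$R(\xi,t)=\mathcal R\big(\alpha(\xi+\beta_3t),e_3\big)\,W(\xi+\beta_1t)$$

is a wave with initial value $R_0$. At the root,

$$R(0,t)=\mathcal R(\vartheta(t),e_3)R_0(\beta_1t),\qquad\vartheta(t)=\alpha(\beta_3t)-\alpha(\beta_1t).$$

Orient the loop so that $\vartheta\ge0$. If the interval is short enough, then $\max\vartheta=J|\gamma|$. Choosing the circle small and then choosing $J$ proves this case.

### B. Distinct eigenvalues

In this subsection, subscripts $k,l,m$ denote components. Equality of mixed derivatives in (4) gives $u_t-Bu_\xi=(Bu)\times u$, that is,

$$\partial_mu_m=\chi_mu_ku_l,\qquad\partial_m:=\partial_t-\beta_m\partial_\xi. \tag{7}$$

Here $(m,k,l)$ is cyclic and $\chi_m=\beta_k-\beta_l\ne0$. Conversely, a smooth solution of (7) whose initial value comes from a profile equal to $I$ for large $|\xi|$ integrates to a wave. Supports move left with speeds between $\underline\beta$ and $\bar\beta$.

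An *$m$-line* is a line on which $\xi+\beta_mt$ is constant. Following Tartar [14], we use the norm

$$\|U\|_*=\sum_m\int\sup_t|U_m(y-\beta_mt,t)|\,dy.$$

It is invariant under translations and under the scaling $U\mapsto h^{-1}U(\cdot/h)$. For $k\ne m$, changes of variables give

$$\int_{m\text{-line}}|U_k|\,dt\le C\|U\|_*,\qquad\iint|U_k\tilde U_m|\le C\|U\|_*\|\tilde U\|_*. \tag{8}$$

**Lemma 2.** *There is $\sigma_0>0$ with the following property. If $U$ and $U+v$ are smooth, compactly supported solutions of (7) on $\mathbb R\times[0,T]$, and $\|U\|_*\le\sigma_0$, then*

$$\sup|v|\le C\big(\|v(\cdot,0)\|_{L^\infty}+\|v(\cdot,0)\|_{L^2}^2\big).$$

*Proof.* We have $\partial_mv_m=\chi_m(v_kv_l+U_kv_l+U_lv_k)$, and hence

$$\partial_m(v_m^2/\chi_m)=2v_1v_2v_3+\mathsf r_m,\qquad\mathsf r_m=2v_m(U_kv_l+U_lv_k).$$

Let $\Lambda$ be the supremum of $\int v_k^2\,dt$ over all $m$-lines and all $k\ne m$. Integrating first along the lines of the factor $U$, and using Cauchy–Schwarz, gives $\iint|\mathsf r_m|\le C\sigma_0\Lambda$. Since $\sum_m\chi_m=0$, it follows that

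$$\|v(\cdot,t)\|_{L^2}^2\le\|v(\cdot,0)\|_{L^2}^2+C\sigma_0\Lambda.$$

Now integrate the identity

$$\partial_k(v_k^2/\chi_k)-\partial_m(v_m^2/\chi_m)=\mathsf r_k-\mathsf r_m$$

over one side of an $m$-line. The only flux through that line is a nonzero constant times $v_k^2$. Therefore $\Lambda\le C\|v(\cdot,0)\|_{L^2}^2+C\sigma_0\Lambda$.

Finally, integration along $m$-lines and (8) give

$$\sup|v|\le C\big(\|v(\cdot,0)\|_{L^\infty}+\Lambda+\sigma_0\sup|v|\big).$$

For small $\sigma_0$, the last terms in these two inequalities can be absorbed. ∎

Taking $U=0$ shows that solutions of the semilinear system (7) stay bounded. Every smooth initial profile equal to $I$ for large $|\xi|$ therefore generates a wave for all later times.

**Lemma 3 (One collision).** *For small $\sigma>0$, there is a wave $P$, defined for all $t\in\mathbb R$, whose field $U=\operatorname{vex}(P_\xi P^\top)$ satisfies $\|U\|_*\le C\sigma$, with the following properties.*

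*i) For $t$ sufficiently negative, $P$ consists of two disjoint compactly supported pulses of amplitude $O(\sigma)$, traveling along $1$-lines and $2$-lines.*

*ii) As $t\to\infty$, uniformly in $\xi$,*

$$P(\xi,t)=\prod_m\mathcal R\big(g_m(\xi+\beta_mt),e_m\big)+o(1), \tag{9}$$

*where the $g_m$ are continuous, vanish at $\pm\infty$, and are $O(\sigma)$.*

*iii) $\gamma:=g_3(0)=\max|g_3|>0$.*

*Proof.* Fix a nonzero $f\in C_c^\infty(\mathbb R)$, and put $f_m(y)=f(y/(\beta_m-\beta_3))$ for $m=1,2$. For very negative $t$, the supports are disjoint and

$$P=\mathcal R\big(\sigma f_1(\xi+\beta_1t),e_1\big)\,\mathcal R\big(\sigma f_2(\xi+\beta_2t),e_2\big)$$

solves (4). Continue this solution forward.

Let $U^0=\sigma(f_1'(\xi+\beta_1t),f_2'(\xi+\beta_2t),0)$. Integration along lines and (8) give $\|U-U^0\|_*\le C\|U\|_*^2$. Continuity in the terminal time then yields $\|U\|_*\le C\sigma$ and $\|U-U^0\|_*\le C\sigma^2$.

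By (8), $U_m(\cdot-\beta_mt,t)$ converges in $L^1$ to some $U_m^+$, and

$$U_3^+(y)=\chi_3\sigma^2\int f_1'\big(y+(\beta_1-\beta_3)t\big)f_2'\big(y+(\beta_2-\beta_3)t\big)\,dt+O_{L^1}(\sigma^3).$$

The integral is continuous in $y$, and at $y=0$ it is a nonzero multiple of $\int(f')^2$. So $U_3^+\ne0$ for small $\sigma$.

Put $g_m(y)=-\int_y^\infty U_m^+$. The three components separate as $t\to\infty$, and the solution of $P_\xi=[U]^\times P$ depends continuously, in the uniform norm, on $U\in L^1$. This gives (9), with faster factors on the left.

Letting $\xi\to-\infty$ gives $\prod_m\mathcal R(g_m(-\infty),e_m)=I$. These angles are small, so they vanish by the inverse function theorem. A translation in $\xi$ and, if needed, conjugation by $S_1$ give item iii). ∎

**Lemma 4 (Superposition).** *Let $R$ be any wave on $t\ge0$, and let $P^h(\xi,t)=P((\xi-\xi_*)/h,(t-t_*)/h)$ for a fixed point $(\xi_*,t_*)$. Let $R^h$ be the wave with initial value $P^h(\cdot,0)R(\cdot,0)$. Then, as $h\to0$, $E^h:=(P^h)^\top R^h\to R$ uniformly on $\mathbb R\times[0,T]$, for every $T$.*

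*Proof.* Let $u,u^h,U^h$ be the fields of $R,R^h,P^h$. Then

$$u^h-U^h=P^h\operatorname{vex}(E^h_\xi E^{h\top}),$$

and at $t=0$ this vector has length $|u|$. Since $\|U^h\|_*\le C\sigma\le\sigma_0$, Lemma 2 bounds it uniformly in $h$. Also,

$$\operatorname{vex}(E^h_tE^{h\top})=(P^h)^\top BP^h\operatorname{vex}(E^h_\xi E^{h\top}).$$

Thus the $E^h$ are uniformly Lipschitz. They equal $I$ outside a common compact set.

By Lemma 3, $P^h\to I$ almost everywhere. Every subsequential uniform limit $E$ is therefore a Lipschitz solution of (4), with $E(\cdot,0)=R(\cdot,0)$. Its field is a bounded distributional solution of (7) with initial value $u(\cdot,0)$. Such solutions are unique, by integration along lines and Grönwall's inequality. Hence $E=R$. ∎

We now stack collisions along one $3$-line. Choose $J\ge1$ with $|J\gamma-\Theta|\le\gamma$. Choose $t_1,\dots,t_J\in(0,1/\beta_3)$, and put

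$$\xi_j=1-\beta_3t_j,\qquad y_{jm}=\xi_j+\beta_mt_j>0.$$

Then $y_{j3}=1$. For generic $t_j$, the $2J$ numbers $y_{jm}$ with $m\in\{1,2\}$ are distinct, and so are the corresponding arrival times $y_{jm}/\beta_m$. Let $T=(1+\max y_{jm})/\underline\beta$.

Starting from the constant wave $I$, apply Lemma 4 successively at the points $(\xi_j,t_j)$, with $h_1\gg\dots\gg h_J$ all small. Denote the rescaled collisions by $P_j$. The resulting wave $R$ can be made to lie within $\sigma$ of $P_J\cdots P_1$ on $\mathbb R\times[0,T]$. Its initial value consists of $2J$ disjoint pulses of amplitude $O(\sigma)$, located near the points $y_{j1},y_{j2}$. In particular, $R(0,t)=I$ for $t\ge T$.

As $h_j\to0$, uniformly in $t\ge0$,

$$P_j(0,t)=\prod_m\mathcal R\big(g_m((\beta_mt-y_{jm})/h_j),e_m\big)+o(1).$$

For $t\ge t_j+\xi_j/(2\bar\beta)$ this is (9), and for earlier times both sides tend to $I$.

The arrival times are distinct. So, for small $h_j$, at any time at most one of the $2J$ factors with $m\ne3$ has angle greater than $\sigma/J$. Hence $R(0,t)$ is within $C\sigma$ of $\mathcal R(\vartheta(t),e_3)$, where

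$$\vartheta(t)=\sum_{j=1}^Jg_3\big((\beta_3t-1)/h_j\big),\qquad\max\vartheta=\vartheta(1/\beta_3)=J\gamma.$$

When choosing $h_j$, the preceding partial sum is nonnegative on some neighborhood of $1/\beta_3$ contained in $(0,T)$. We require the $j$-th term to be at most $\gamma/J$ in absolute value outside that neighborhood. Then $\vartheta\ge-2\gamma$ everywhere, and $|\vartheta|\le\gamma$ for $t=0$ and $t\ge T$. Since $\gamma=O(\sigma)$, taking $\sigma$ small completes the proof. ∎

## Appendix IV. Proof of Theorem 3

Label the axes so that $\beta_3\notin\{\beta_1,\beta_2\}$. Let $R$ be a wave from Proposition 1. Choose $\xi_0$ so that $R(\xi,0)=I$ for $\xi\ge\xi_0$, and let $T=\xi_0/\underline\beta$. In this appendix, constants may also depend on the wave.

### A. Approximation on a tree

If all agents at depth $k$ of a binary tree share an attitude $R_k$, then

$$\dot R_k=\big[2\psi(AR_{k+1}R_k^\top)+\mathbf 1_{k\ge1}\,\psi(AR_{k-1}R_k^\top)\big]^\times R_k,\qquad0\le k<L. \tag{10}$$

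**Lemma 5.** *Let $h$ be small and $L\ge\xi_0/h$. Consider (10) with $R_L\equiv I$ and $R_k(0)=R(hk,0)$. Then*

$$\operatorname{dist}\big(R_k(t),R(hk,ht)\big)\le C\sqrt h$$

*for all $k$ and $t\ge0$, with $C$ independent of $h$ and $L$. The solution converges to $(I,\dots,I)$, which is exponentially stable.*

*Proof.* Let $x_k$ be the Gibbs vector of $R_k(t)R(hk,ht)^\top$, so that $x_L=0$. By (4), the sampled wave satisfies (10) up to $O(h^2)$ for $k\ge1$, and up to $O(h)$ for $k=0$. Its velocities and the distances between its neighboring values are $O(h)$. While the errors are small, we therefore have

$$\dot x_k=2F(x_k,x_{k+1})+\mathbf 1_{k\ge1}F(x_k,x_{k-1})+f_k,$$

where $|f_0|\le Ch$ and, for $k\ge1$,

$$|f_k|\le Ch\big(|x_{k-1}|+|x_k|+|x_{k+1}|\big)+Ch^2.$$

Moreover, $f_k=0$ if $t\ge T/h$ or $k\ge\xi_0/h+1$.

Set $\mu_k=(1+h)^k$, and define

$$\mathcal E=\sum_{k<L}\mu_k|x_k|^2,\qquad\mathcal D=\sum_{k<L}\mu_k|x_{k+1}-x_k|^2.$$

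For the linear terms, we use $2x^\top B(y-x)=|y|_B^2-|x|_B^2-|y-x|_B^2$, where $|x|_B^2=x^\top Bx$. For $k\ge1$ and $h\le1/3$, the coefficient of $|x_k|_B^2$ in $\dot{\mathcal E}$ is at most

$$2\mu_{k-1}-3\mu_k+\mu_{k+1}\le-h\mu_k/2.$$

For $k=0$, it is at most $-1+h$. The linear terms thus contribute at most $-c(\mathcal D+|x_0|^2+h\mathcal E)$.

Since $x_L=0$, telescoping gives $\max_k|x_k|^2\le2(\mathcal E\mathcal D)^{1/2}$. By (3) and Young's inequality, the nonlinear terms contribute at most

$$C\max_k|x_k|\,(\mathcal E\mathcal D)^{1/2}\le C(\mathcal E\mathcal D)^{3/4}\le c\mathcal D+C\mathcal E^3.$$

The terms $f_k$ contribute at most $C(h\mathcal E+h^{3/2}\mathcal E^{1/2}+h|x_0|)$. Altogether,

$$\dot{\mathcal E}\le-ch\mathcal E+C\mathcal E^3+C\,\mathbf 1_{t\le T/h}\,(h\mathcal E+h^2),\qquad\mathcal E(0)=0.$$

As long as $C\mathcal E^2\le ch/2$, Grönwall's inequality gives $\mathcal E\le C'h$ up to time $T/h$, and exponential decay afterwards. For small $h$, this bound maintains the condition $C\mathcal E^2\le ch/2$. The same inequality without its last term proves exponential stability. ∎

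### B. Proof of item i)

Take $\Theta=2\pi$, so that $\vartheta(s)=\pi$ for some $s$. Fix $h$ small, and use the initial data of Lemma 5 on the complete binary tree of depth $L$.

Only the equation for the leaves differs from that lemma. Iterating the Lipschitz integral inequality through $L$ levels shows that this changes the root attitude at time $t$ by at most $C(Ct)^L/L!$. Similarly, comparison with the constant solution shows that the leaves tend to $I$ as $L\to\infty$, uniformly on bounded time intervals.

At time $s/h$, the root is therefore as close as we wish to $\mathcal R(\pi,e_3)$, and the leaves are as close as we wish to $I$. ∎

### C. Proof of item ii)

We use the turning root to force one edge of a cycle through a full revolution, which is not undone when the root returns.

Fix $n\ge20$, large in terms of $A$. Apply Proposition 1 with $\Theta=n\pi/6+2\pi$ and a sufficiently small tolerance. The remaining parameters are chosen in this order: $M$ large, $h\ll1/M$, $L\ge\xi_0/h$, $d$ large, and $K$ large. Put $\zeta=\sqrt h+1/M$. Constants in $O(\zeta)$ depend only on $A$, $n$ and the wave.

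**The graph.**

- Take $d$ *plus* and $d$ *minus* complete binary trees of depth $L-1$.
- Join every leaf to two vertices $o,o'$. Join both of these to $K$ further *ballast* vertices.
- Join the plus roots to a vertex $p_+$, and the minus roots to a vertex $p_-$. Call everything so far the *core*.
- Add two paths with $n$ vertices each. Join the first vertex of each to $p_+$ and $p_-$, and the last vertex of each to a new vertex $z$.
- Join $z$ to $o$ and to $M$ pendant vertices.

Give the plus trees the initial data of Lemma 5, and give the minus trees their conjugates by $S_3$. All other agents start at $I$.

By symmetry, each of the following groups shares one attitude at all times: a level of the plus trees, a level of the minus trees, the ballast, the pendants, and corresponding vertices of the two paths. The solution is also invariant under exchanging plus and minus while conjugating by $S_3$. Hence every agent other than $p_\pm$ and the tree vertices remains a rotation about $e_3$.

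**The core follows the wave.** Suppose that an agent has $q$ neighbors with a common attitude $X(t)$, and that it starts at $X(0)$. Suppose also that the speed of $X$ and the sum of the agent's other terms in (1) are bounded by $C_0$. Its Gibbs vector $y$ relative to $X$ obeys $\dot y=qF(y,0)+O(C_0)$. For $q\gg C_0$, it therefore stays within $O(C_0/q)$ of $X$ for all time.

Thus $z$ stays within $O(1/M)$ of the pendants, and $p_\pm$ stay within $O(1/d)$ of their roots. As $K\to\infty$, the distances from $o,o'$ to the ballast tend to zero uniformly in time. So does the speed of the ballast.

From now on, right-multiply all attitudes by the inverse of the ballast attitude. The plus trees then obey the system of Lemma 5, up to a disturbance that is uniformly as small as we wish. The undisturbed solution converges to an exponentially stable equilibrium, so the disturbed solution stays close to it for all time [15, Ch. 9].

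For large $d$ and $K$, it follows that $p_+$ is always within $O(\zeta)$ of $R(0,ht)$, and that $o$ is always within $O(\zeta)$ of $I$. Eventually, the whole core is within $O(\zeta)$ of $I$.

**Reduction to one angle.** For any $X\in SO(3)$, we can write

$$e_3^\top\psi\big(AX\mathcal R(-\phi,e_3)\big)=\beta_3\varrho\sin(\theta-\phi),$$

where $\varrho e^{\mathrm i\theta}$ is a linear function of the upper-left $2\times2$ block of $X$. This function is unchanged by conjugation with $S_3$, and it equals $e^{\mathrm i\vartheta}$ at $X=\mathcal R(\vartheta,e_3)$.

Take $X=R(0,ht)$, with $\theta$ continuous and initially zero. By Proposition 1,

$$\varrho\ge\tfrac12,\qquad\theta\ge-\tfrac14,\qquad|\max\theta-\Theta|\le\tfrac14,$$

and $\theta=0$ for large $t$. Both $\varrho$ and $\theta$ change at rate $O(h)$.

Let $\phi_1,\dots,\phi_n$ be the angles along either path, and let $\phi$ be the mean angle of $z$ and its pendants. All angles are lifted continuously from zero. The torques between $z$ and its pendants cancel in this mean, so $\dot\phi=O(1/M)$. With $\phi_{n+1}:=\phi$,

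$$\begin{aligned}\dot\phi_1/\beta_3&=2\varrho\sin(\theta-\phi_1)+\sin(\phi_2-\phi_1)+O(\zeta),\\ \dot\phi_k/\beta_3&=\sin(\phi_{k-1}-\phi_k)+\sin(\phi_{k+1}-\phi_k)+O(\zeta),\qquad2\le k\le n.\end{aligned}$$

Freeze $(\varrho,\theta,\phi)$, with $|\theta-\phi|\le n\pi/3$, and drop the error terms. The resulting system has the equilibrium $\phi_k=\phi+(n+1-k)\alpha$, where $\alpha\in[-\pi/3,\pi/3]$ is the unique solution of

$$n\alpha+\arcsin\frac{\sin\alpha}{2\varrho}=\theta-\phi.$$

In particular, $\alpha$ has the sign of $\theta-\phi$, and

$$n|\alpha|\le|\theta-\phi|\le(n+1)|\alpha|. \tag{11}$$

The Jacobian at this equilibrium is the negative of a grounded path Laplacian with weights at least $\beta_3/2$. It is thus uniformly negative definite. The path starts at this equilibrium, and the frozen parameters change at rate $O(\zeta)$. Using the squared distance to the equilibrium as a Lyapunov function, we see that the path tracks it within $O(\zeta)$. Therefore, as long as $|\theta-\phi|\le n\pi/3$,

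$$(M+1)\dot\phi/\beta_3=2\sin\alpha-\sin\phi+O(\zeta). \tag{12}$$

**One irreversible revolution.** For small $\zeta$, (11) gives the following signs in (12), with margins independent of $M$ and $h$.

- At $\phi=-\pi/2$ and at $\phi=3\pi/2$, we have $\alpha\ge-5/n\ge-1/4$. Hence $\dot\phi>0$.
- At $\phi=5\pi/2$, we have $\alpha\le\pi/6-1/n$. Hence $\dot\phi<0$.
- If $\theta\ge\Theta-1/2$ and $-\pi/2\le\phi\le3\pi/2$, then $\theta-\phi\ge n\pi/6+1>(n+1)\pi/6$. Hence $\alpha>\pi/6$ and $\dot\phi\ge c/M$.

The first two statements confine $\phi$ to $[-\pi/2,5\pi/2]$. Since $n\ge20$, this keeps $|\theta-\phi|<n\pi/3$, so (12) holds for all time.

The inequality $\theta\ge\Theta-1/2$ holds on a time interval of length at least $c/h\gg M$. Thus $\phi$ enters $[3\pi/2,5\pi/2]$, and it never leaves.

**The limit is twisted.** Take any limit point of the solution. It is an equilibrium, and $\theta=0$ there. By (11), $|\alpha|\le5\pi/(2n)$. Torque balance gives $\sin\phi=2\sin\alpha+O(\zeta)$, so $|\phi-2\pi|\le25/n+O(\zeta)$. The pendants coincide with $z$. The edges not contained in the core therefore have total energy at most $C_A/n+O(\zeta)$, where $C_A$ depends only on $A$.

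To bound the energy in the core, multiply each core equilibrium equation $\sum_jw_{ij}F(x_i,x_j)=0$ by $x_i^\top$ and sum over $i$. Here $|x_i|=O(\zeta)$. By (3), each core edge contributes at most $-\frac12\underline\beta|x_i-x_j|^2$. Only five edges leave the core, and together they contribute $O(\zeta)$. So the core has energy $O(\zeta)$, whatever its size.

For $n$ large and then $\zeta$ small, we conclude that $V<4\underline\beta$. Consider the cycle that runs from $p_+$ along a path to $z$, then to $o$, and back through a plus tree. It makes one turn about $e_3$ in small steps and closes near $I$. It is therefore noncontractible, and the limit point is twisted.

By Lemma 1, the solution is twisted at some finite time. The same holds for all nearby initial conditions, and none of these solutions synchronizes. ∎

## References

[1] F. Dörfler and F. Bullo, "Synchronization in complex networks of phase oscillators: A survey," *Automatica*, vol. 50, 2014.

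[2] R. Tron, B. Afsari, and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] J. Thunberg, W. Song, E. Montijano, Y. Hong, and X. Hu, "Distributed attitude synchronization control of multi-agent systems with switching topologies," *Automatica*, vol. 50, 2014.

[4] J. Markdahl, "A geometric obstruction to almost global synchronization on Riemannian manifolds," arXiv:1808.00862.

[5] A. Sarlette and C. Lageman, "Synchronization with partial state coupling on SO(n)," *SIAM J. Control Optim.*, vol. 50, 2012.

[6] M. Boughellaba, S. Berkane, and A. Tayebi, "Attitude synchronization on SO(3) for heterogeneous multi-agent systems using vector measurements," arXiv:2503.22870.

[7] M. Afshari, M. Boughellaba, and A. Tayebi, "Velocity-free attitude synchronization using vector measurements," arXiv:2609.14752.

[8] D. Wang and W. Ren, "Geodesic strong convexity does not imply forward invariance under gradient flow on SO(3): a certified counterexample," arXiv:2608.28976.

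[9] K. N. Chueh, C. C. Conley, and J. A. Smoller, "Positively invariant regions for systems of nonlinear diffusion equations," *Indiana Univ. Math. J.*, vol. 26, 1977.

[10] L. E. Goodman and A. R. Robinson, "Effect of finite rotations on gyroscopic sensing devices," *J. Appl. Mech.*, vol. 25, 1958.

[11] D. J. Kaup, A. Reiman, and A. Bers, "Space-time evolution of nonlinear three-wave interactions. I," *Rev. Mod. Phys.*, vol. 51, 1979.

[12] J.-L. Joly, G. Métivier, and J. Rauch, "A nonlinear instability for 3×3 systems of conservation laws," *Commun. Math. Phys.*, vol. 162, 1994.

[13] Y. Peres, K. Talwar, and U. Wieder, "Graphical balanced allocations and the (1+β)-choice process," *Random Structures & Algorithms*, vol. 47, 2015.

[14] L. Tartar, "Some existence theorems for semilinear hyperbolic systems in one space variable," MRC Technical Summary Report 2164, University of Wisconsin–Madison.

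[15] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
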